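# Nonlinear Codes and the Exact Trade-off Between Throughput and the Long-run In-order Decoding Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming receiver stalls whenever the next packet it needs is undecoded. Joshi, Kochman and Wornell studied the trade-off between the throughput $\tau$ and the exponent $\lambda$ of long stalls, on an erasure channel with success probability $p$ and feedback every $d$ slots. They assumed that linear codes suffice. We show that they do not, and find the trade-off over all codes, for every $d$ and every packet alphabet size $Q$. We take source packets to be i.i.d. uniform, count a packet as decoded when it is determined with certainty, and average the stall probability over time. At $\tau=p$ the optimal exponent is $\max\{-\frac1d\log(1-p),\,-\log(1-p+p/Q)\}$, while linear codes cannot exceed the first term. Without feedback and for $\tau<p$, the optimum is given by the inverse of the $Q$-ary entropy function. Our nonlinear codes have an unbounded, sublinear backlog. For real-time codes without feedback and with bounded mean backlog, we prove that the known exponent $D(\tau\|p)$ cannot be exceeded.

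## I. Introduction

### A. Motivation

When packets must be used in order, one missing packet holds up everything behind it. A transmitter with immediate feedback can repeat that packet at no cost. With less frequent feedback, some repetitions arrive when they are no longer needed, and throughput is lost.

This suggests that a stream running at capacity needs frequent feedback to make long stalls unlikely. The reasoning, however, treats a missing packet as completely unknown. That is true for linear combinations of whole packets. Under a general code, the receiver may lack only a tiny amount of information about the packet. We determine exactly how much this changes the trade-off.

### B. Previous Work

Joshi, Kochman and Wornell [1] introduced the in-order decoding exponent. Without feedback, their full-rank codes over a large field achieve $\lambda=D(\tau\|p)$, which vanishes at capacity. With feedback every $d$ slots, their time-invariant schemes achieve $-\frac1d\log(1-p)$ at capacity. They take linearity to be without loss of generality, and conjecture that full-rank codes and time-shared time-invariant schemes are optimal. The extended version [2] also assumes linearity. The in-order delay of particular linear codes is analyzed in [3], [4]. We know of no earlier characterization that covers nonlinear codes.

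Our construction borrows from work on error exponents. Confirming or denying a tentative decision is due to Yamamoto and Itoh [5] and Kudryashov [6]. Kudryashov used a constant word as a special message. Borade, Nakiboğlu and Zheng [7] studied missed detections and false alarms of such a message at capacity. Biasing the ordinary codewords away from it is also standard; see [8]. The new step is to use a denial that is almost never sent to control *when* packets become decodable. Our bounded-backlog converse adapts the genie-aided argument of Pinsker [9] and Sahai [10], which bounds decoding delay rather than the time between deliveries.

### C. Our Contributions

For the model of Section II, Theorems 1 and 3 give the optimal exponent for every throughput, feedback period and alphabet size. The table shows some values for $p=0.6$.

| $d$ | $\tau$ | Exponent in [1] | Optimum, $Q=2$ | Optimum, $Q=256$ |
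|---|---|---|---|---|
| $1$ | 0.6 | 0.916 | 0.916 | 0.916 |
| $2$ | 0.6 | 0.458 | 0.458 | 0.910 |
| $10$ | 0.6 | 0.092 | 0.357 | 0.910 |
| $\infty$ | 0.6 | 0 | 0.357 | 0.910 |
| $\infty$ | 0.5 | 0.020 | 0.674 | 0.916 |

With one-byte packets, a code with no feedback runs at capacity and has over 99% of the exponent of immediate feedback. Every linear code at capacity without feedback has exponent zero.

The gain is in the regularity of delivery, and it is paid for with a growing backlog. Theorem 2 shows that a real-time code without feedback must have unbounded mean backlog to exceed $D(\tau\|p)$.

## II. Problem Setup

### A. System Model

The source packets $s_1,s_2,\dots$ are independent and uniform on $\mathbb Z_Q$, where $Q\ge2$. In slot $t$ the transmitter sends $y_t\in\mathbb Z_Q$. The output $Z_t$ equals $y_t$ with probability $p\in(0,1)$ and is otherwise an erasure symbol. The erasure sequence $\mathbf e$ is i.i.d. and independent of the source.

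After every $d$ slots the transmitter learns all erasures so far, and $d=\infty$ means no feedback. A *code* specifies $y_t$ as an arbitrary function of $s_1,\dots,s_t$ and the reported erasures.

**Definition 1 (Decoded Packets).** A source sequence is *consistent* at time $t$ if, under the same erasures, it would produce the observed $Z^t=(Z_1,\dots,Z_t)$. A packet is *decoded* if all consistent sequences agree on it. The number of *delivered* packets, $I_t$, is the largest $k$ such that $s_1,\dots,s_k$ are decoded at time $t$.

This is decoding with zero undetected error. For linear codes it is the usual rule, used in [1].

A code is *real-time at rate $r$* if $y_t$ uses only $s_1,\dots,s_{\lceil rt\rceil}$, as the no-feedback code of [1] does. Its *backlog* at time $t$ is $\lceil rt\rceil-I_t$.

Entropies are in base $Q$, and $\log$ is the natural logarithm. We write
$$D(r\|p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p},\qquad \gamma=1-p+\frac pQ .$$

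### B. Throughput and Delay Metrics

The *throughput* of a code is $\liminf_N \mathbb E[I_N]/N$.

**Definition 2 (Long-run In-order Decoding Exponent).** Let
$$P_n=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\Pr(I_{t+n}=I_t),\qquad \lambda=\liminf_{n\to\infty}\frac{-\log P_n}{n}.$$
Let $\lambda_d^*(\tau)$ be the supremum of $\lambda$ over codes with feedback period $d$ and throughput at least $\tau$.

In [1], $\lambda$ is the tail exponent of the time $T$ between successive deliveries. If these times are i.i.d. with finite mean, then $P_n=\mathbb E[(T-n)^+]/\mathbb E[T]$, which has the same exponent. Definition 2 extends this to codes whose inter-delivery times have no common law.

The version in [2] uses only the first delivery time. That is equivalent for time-invariant schemes, but a general code could optimize it by treating $s_1$ specially. We do not study that version.

## III. Immediate Feedback

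For $d=1$, repeating each packet until it arrives gives $(\tau,\lambda)=(p,-\log(1-p))$, as observed in [1]. Nonlinear codes cannot improve on this.

**Lemma 1.** For every code and every $d$,
$$\mathbb E[I_N]\le H(Z^N\mid\mathbf e)\le pN. \tag{1}$$
Moreover, $\lambda\le-\log(1-p)$.

*Proof.* All consistent sequences share their first $I_N$ packets. Given $\mathbf e$, the observed output therefore has probability at most $Q^{-I_N}$, which gives the first inequality. Each unerased slot contributes at most one unit of entropy, which gives the second. Finally, $n$ consecutive erasures cause a stall, so $P_n\ge(1-p)^n$. ∎

## IV. No Feedback

The $Q$-ary entropy function is
$$h_Q(\delta)=\delta\log_Q(Q-1)-\delta\log_Q\delta-(1-\delta)\log_Q(1-\delta).$$
It is concave, and on $[1-1/Q,1]$ it decreases strictly from $1$ to $\log_Q(Q-1)$. Hence
$$\delta_Q(x)=\max\{\delta\in[0,1]:h_Q(\delta)\ge x\}$$
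is continuous on $[0,1]$.

**Theorem 1.** Without feedback,
$$\lambda_\infty^*(\tau)=\begin{cases}-\delta_Q(\tau/p)\,\log(1-p), & 0<\tau<p,\\[2pt] -\log\gamma, & \tau=p.\end{cases}$$
The same supremum is obtained with codes that are real-time at rate $\tau$.

In particular, $\lambda_\infty^*(\tau)$ equals the exponent of immediate feedback whenever $\tau\le p\log_Q(Q-1)$.

### A. Retraction Codes

The transmitter sends long messages with a tree code. For a few rare source sequences it alters one packet of a message, and later retracts the alteration by sending zeros. The starting time of the zeros identifies the altered packet. The receiver can therefore be certain of a packet only after the time for retracting it has come. From then on, any nonzero reception confirms it.

Fix a set $A\subseteq\mathbb Z_Q^\ell$ and a rate $r$ such that $C=r\ell$ satisfies
$$1<C\le p\log_Q|A|. \tag{2}$$
Put $K_j=\lfloor Cj-j^{3/4}\rfloor$, and choose $j_0$ such that $K_j\ge j+1$ for all $j\ge j_0$.

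Split the source into consecutive messages $M_j$, $j\ge j_0$, of $K_j$ packets each. Split $M_j$ into $j+1$ consecutive nonempty *pieces* whose sizes differ by at most one. After $t_0$ initial slots in which zeros are sent, split time into *frames* $j\ge j_0$. Frame $j$ consists of $j$ *cells* of $\ell$ slots each.

**Definition 3 (Retraction Codes).**

1. The flag $a_j$ equals $i$ if $M_{j+2}$ is the $i$th unit vector and $1\le i\le j+1$. Otherwise, and for $j<j_0$, it equals $0$.
2. If $a_j\ne0$, form $\tilde M_j$ by adding $1$ modulo $Q$ to the first packet of piece $a_j$ of $M_j$. Otherwise $\tilde M_j=M_j$. Put $W_j=(\tilde M_j,a_{j-2})$, which takes at most $jQ^{K_j}$ values.
3. Every possible *path* $(w_{j_0},\dots,w_j)$ has a fixed label in $A^j$. In frame $j$ the transmitter sends the label of $(W_{j_0},\dots,W_j)$, except where rule 4 applies.
4. If $a_j=i\ne0$, it sends zeros from the start of cell $i$ of frame $j+1$ to the end of frame $j+2$.

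Frame $j$ uses only the messages up to $M_{j+2}$. The code is thus real-time at rate $r$ provided that
$$3C(j+1)-\sum_{u=j_0}^{j+2}u^{3/4}\le rt_0\quad\text{for all }j\ge j_0.$$
The left side is bounded above, and we choose $t_0$ accordingly.

Let $\mathrm{wt}(x)$ be the number of nonzero entries of $x$, and put
$$\beta=\frac1{|A|}\sum_{x\in A}(1-p)^{\mathrm{wt}(x)}<1.$$

**Lemma 2.** For some choice of labels, the retraction code has throughput $r$ and $\lambda\ge-\frac1\ell\log\beta$.

*Proof.* Draw every cell of every label independently and uniformly from $A$. The cell labels along the true path are then i.i.d., and independent of the source and erasures. Call a cell *marked* if its true label is nonzero in some unerased slot. Cells are marked independently with probability $1-\beta$.

*Step 1: Typical frames.* Consider a cell with true label $X$ and unerased set $S$. Let $\phi$ be the fraction of words in $A$ that agree with $X$ on $S$. The variables $-\log_Q\phi$ are i.i.d. across cells and lie in $[0,\ell]$. Their mean is
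$$H(X_S\mid S)\ge\sum_{i=1}^{\ell}p\,H(X_i\mid X_1,\dots,X_{i-1})=p\log_Q|A|\ge C.$$

Call the first $j-\lceil\sqrt j\rceil$ cells of frame $j$ its *body*, and let $\Phi_j$ be the product of $\phi$ over the body. Almost surely there is a $J\ge j_0$ such that, for all $j\ge J$:

- (i) $M_j$ has at least three nonzero packets;
- (ii) frame $j$ has a marked cell after its body;
- (iii) $\Phi_j\le Q^{-Cj+j^{3/4}/2}$.

Indeed, (i) fails with exponentially small probability, and (ii) fails with probability at most $\beta^{\sqrt j}$. For large $j$, failure of (iii) requires a deviation of $j^{3/4}/4$ from the mean. By Hoeffding's inequality this has probability at most $e^{-\sqrt j/(8\ell^2)}$. The Borel–Cantelli lemma now applies, and we take the least such $J$.

By (i), $a_j=0$ for $j\ge J-2$. Every frame $j\ge J$ therefore carries its true label.

*Step 2: The path is decoded.* For any source sequence, rule 4 overwrites only a suffix of each frame. By (ii), a sequence that is consistent at the end of a frame $u\ge J$ sends a nonzero packet after the body of that frame. It therefore sends its own label throughout the body. That label must agree with the true label in the unerased slots of the body.

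Condition on the source, the erasures and the true labels. A path that first leaves the true path at frame $i$ has independent uniform labels from frame $i$ onward. It passes the above test in a frame $u\ge\max(i,J)$ with probability $\Phi_u$.

Put $g_u=uQ^{K_u}\Phi_u$ for $u\ge J$, and $g_u=uQ^{K_u}$ for $u<J$. The expected number of wrong paths that pass all tests through frame $j$ is at most
$$R_j=\sum_{i=j_0}^{j}\prod_{u=i}^{j}g_u=g_j(1+R_{j-1}).$$
By (iii), $g_j\le jQ^{-j^{3/4}/2}$ for $j\ge J$. Hence $R_j$ is bounded, so $R_j=O(g_j)$ and $\sum_jR_j<\infty$.

By Borel–Cantelli, almost surely the following holds for all large $j$: every sequence consistent at the end of frame $j$ has the true $W_{j_0},\dots,W_j$. In Steps 3 and 4 we fix such a $j\ge J$, and a cell $i$ of frame $j+1$.

*Step 3: Piece $i$ of $M_j$ is not decoded before cell $i$ starts.* Form another source sequence by subtracting $1$ from the first packet of that piece, and replacing $M_{j+2}$ by the $i$th unit vector. This sequence has $a_j=i$. Its $j$th message still has at least two nonzero packets, so no other flag changes.

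Rule 2 undoes the subtraction, so the new sequence has the true $W_{j_0},\dots,W_{j+1}$. Its retraction begins only with cell $i$. Until then its transmissions equal the true ones, and it is consistent.

*Step 4: If cell $i$ is marked, piece $i$ is delivered by its end.* At the end of the cell, every consistent sequence has the true $\tilde M_u$ for $u\le j$ and the true $a_u$ for $u\le j-2$. It also sends a nonzero packet in this cell. By rule 4 it has $a_{j-1}=0$ and $a_j\notin\{1,\dots,i\}$. These facts determine all messages before $M_j$, and pieces $1,\dots,i$ of $M_j$.

*Step 5: Throughput and exponent.* By (ii) and Step 4, for large $j$ the message $M_{j-1}$ is delivered by the end of frame $j+1$. Thus $I_t/t\to r$ almost surely.

By Steps 3 and 4, all but finitely many marked cells contain a delivery. A window of $n\ge2\ell$ slots after time $t_0$ contains $m=\lfloor n/\ell\rfloor-1$ consecutive whole cells. Apply the strong law of large numbers to runs of $m$ unmarked cells. Almost surely, for every such $n$,
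$$\limsup_N\frac1N\#\{t<N:I_{t+n}=I_t\}\le\beta^m .$$

By Fubini's theorem, we can fix labels for which both conclusions hold almost surely over the source and erasures. Bounded convergence gives throughput $r$. The reverse Fatou lemma gives $P_n\le\beta^{\lfloor n/\ell\rfloor-1}$. ∎

Since frame $j$ occurs at time $t=\Theta(j^2)$, Step 5 also shows that the backlog is almost surely $O(j^{7/4})=O(t^{7/8})$.

### B. Finding the Optimal $(\tau,\lambda)$ Trade-off

We now prove Theorem 1.

*Proof of Achievability.* For $\tau=p$, take $\ell>1/p$, $A=\mathbb Z_Q^\ell$ and $r=p$. Then (2) holds and $\beta=\gamma^\ell$, so Lemma 2 gives $\lambda\ge-\log\gamma$.

For $\tau<p$, take $1-1/Q<\delta<\delta_Q(\tau/p)$, so that $p\,h_Q(\delta)>\tau$. Let $A$ consist of the words of weight $\lceil\delta\ell\rceil$. Since $\frac1\ell\log_Q|A|\to h_Q(\delta)$, condition (2) holds with $r=\tau$ for large $\ell$. Lemma 2 gives $\lambda\ge-\delta\log(1-p)$. Now let $\delta$ increase to $\delta_Q(\tau/p)$. ∎

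The converse uses the fact that a high-rate transmission must often coincide with that of any one competing source sequence.

*Proof of Converse.* Consider a code with throughput at least $\tau$, and fix $n>2/\tau$.

At time $t$, let $k=I_t+1$. As a function of $Z^t$, choose two consistent sequences that differ in packet $k$. At least one differs from the true source in packet $k$. Call the first such sequence the *rival*. It is specified by $Z^t$ and one further bit.

Let $x_i$ be what the rival sends in slot $i$. Let $\Delta_t$ count the slots $i\in(t,t+n]$ with $x_i\ne y_i$. These quantities are independent of the erasures after time $t$. If all $\Delta_t$ slots are erased, the rival stays consistent and $I_{t+n}=I_t$. By Jensen's inequality,
$$\frac1N\sum_{t<N}\Pr(I_{t+n}=I_t)\ge(1-p)^{n\bar\delta_N},\qquad \bar\delta_N=\frac1{Nn}\sum_{t<N}\mathbb E[\Delta_t]. \tag{3}$$

Revealing the extra bit costs at most one unit of entropy. Together with Fano's inequality, this gives
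$$\begin{aligned}H(Z^{t+n}\mid\mathbf e)-H(Z^t\mid\mathbf e)&\le1+p\sum_{i=t+1}^{t+n}H(y_i\mid x_i)\\&\le1+p\sum_{i=t+1}^{t+n}h_Q\big(\Pr(y_i\ne x_i)\big).\end{aligned}$$
Sum over $0\le t<N$. The left side telescopes, and by (1) its sum is at least $n\,\mathbb E[I_N]-n^2$. By concavity of $h_Q$,
$$\frac{\mathbb E[I_N]-n}{N}\le\frac1n+p\,h_Q(\bar\delta_N).$$
Hence $\bar\delta_N\le\delta_Q((\tau-2/n)/p)$ for all large $N$. Substituting in (3) and letting $n\to\infty$ proves the bound for $\tau<p$.

For $\tau=p$, a code without feedback is also a code for every finite $d$. The bound follows by letting $d\to\infty$ in the converse of Theorem 3, which is proved independently below. ∎

### C. Cost of a Bounded Backlog

**Theorem 2.** Consider any code without feedback that is real-time at rate $r\in(0,p)$. If
$$\limsup_N\frac1N\sum_{t<N}\mathbb E\big[\lceil rt\rceil-I_t\big]<\infty,$$
then $\lambda\le D(r\|p)$.

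*Proof.* Fix $r'\in(0,r)$, $\epsilon>0$ and an integer $\rho\ge2$. Put $\eta=(1-r'/r)/4$. The times $t_k=\lfloor(k-1)/r\rfloor$ are distinct and satisfy $\lceil rt_k\rceil=k-1$.

By Markov's inequality, there is an integer $B$ such that the events $E_k=\{k-1-I_{t_k}\le B\}$ satisfy
$$\liminf_K\frac1K\sum_{k\le K}\Pr(E_k)\ge1-\eta.$$
For a large integer $n_0$, put $n_i=n_0\rho^i$ and $m=n_{B+1}$. Let $\Pr_k$ be the law under which the slots in $(t_k,t_k+m]$ succeed with probability $r'$ instead of $p$. This does not change the probability of $E_k$.

Let $U_k$ be the event that $s_1,\dots,s_{k-1}$ and $Z^{t_k+m}$ together do not determine $s_k$. Transmissions up to time $t_k$ are functions of $s_1,\dots,s_{k-1}$. Hence $U_k$ depends only on the source and the erasures in $(t_k,t_k+m]$. We may therefore compute every $\Pr_k(U_k)$ on a channel with success probability $r'$ in all slots. On that channel,
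$$\begin{aligned}\sum_{k\le K}\big(1-\Pr\nolimits_k(U_k)\big)&\le\sum_{k\le K}\big(1-H(s_k\mid s_1,\dots,s_{k-1},Z^{t_K+m})\big)\\&\le r'(t_K+m),\end{aligned}$$
because the middle sum is the mutual information between $s_1,\dots,s_K$ and the output. Thus the averages of $\Pr_k(U_k)$ have lower limit at least $4\eta$.

Let $\Lambda_{k,i}$ be the likelihood ratio of the true law to $\Pr_k$ for the erasures in $(t_k,t_k+n_i]$. Define
$$F_{k,i}=\big\{\Lambda_{k,i}\ge e^{-n_i(D(r'\|p)+\epsilon)}\big\}.$$
By the weak law of large numbers, for large $n_0$ the events $F_{k,1},\dots,F_{k,B+1}$ all hold with $\Pr_k$-probability at least $1-\eta$.

On $E_k\cap U_k$, at most $B$ packets are delivered in $(t_k,t_k+m]$. One of the $B+1$ intervals $(t_k+n_{i-1},t_k+n_i]$ then contains no delivery. Consequently, for some $i\in\{1,\dots,B+1\}$,
$$\limsup_K\frac1K\sum_{k\le K}\Pr\nolimits_k\big(F_{k,i},\ I_{t_k+n_i}=I_{t_k+n_{i-1}}\big)\ge\frac{2\eta}{B+1}.$$
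This event does not depend on erasures after $t_k+n_i$. Changing back to the true law gives, for $n=n_i(1-1/\rho)$,
$$P_n\ge\frac{2\eta r}{B+1}\,e^{-n_i(D(r'\|p)+\epsilon)}.$$
Since $n_0$ is arbitrarily large, $\lambda\le(D(r'\|p)+\epsilon)/(1-1/\rho)$. Let $\rho\to\infty$, $\epsilon\to0$ and $r'\to r$. ∎

## V. General Block-wise Feedback

**Theorem 3.** For every finite $d$,
$$\lambda_d^*(p)=\max\Big\{-\frac1d\log(1-p),\ -\log\gamma\Big\}.$$
For $0<\tau<p$, we have $\lambda_d^*(\tau)=-\log(1-p)$.

The statement for $\tau<p$ is elementary and is included to complete the trade-off. The main work is the converse at $\tau=p$.

### A. Schemes that Achieve the Trade-off

*Proof of Achievability.* Section IV gives the point $(p,-\log\gamma)$ without using feedback.

For the other term, send in each block the $d$ earliest missing packets, uncoded and in order. Every reception is new. Every block delivers the first missing packet with probability $p$, so $\lambda=-\frac1d\log(1-p)$. Fewer than $d$ missing packets precede any received packet. Hence, with probability tending to one, everything received by time $t$ is delivered by time $t+\sqrt t$. The throughput is therefore $p$.

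For $\tau<p$, modify this scheme. If none of the previous $L$ blocks had a delivery, fill the block with copies of the first missing packet. A given block is modified with probability at most $(1-p)^L$. The same argument then gives throughput at least $p(1-(1-p)^L)$, which exceeds $\tau$ for large $L$. After the first $(L+1)d$ slots of a stall, every slot carries the first missing packet. Thus $P_n\le(1-p)^{n-(L+1)d}$. ∎

### B. Cost of Achieving Optimal $\tau$

At full throughput, each transmitted block must be nearly uniform given the past outputs. The next lemma, a standard Fourier estimate, limits what such a block can reveal about one bit.

**Lemma 3.** Let the law of $Y\in\mathbb Z_Q^d$ be within total variation distance $\epsilon$ of uniform. Let $\xi\in\{0,1\}$ be jointly distributed with $Y$. Let $S$ be independent of $(\xi,Y)$ and contain each coordinate independently with probability $p$. Then
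$$\mathbb E\,\mathrm{Var}(\xi\mid S,Y_S)\ge(1-p)\,\mathrm{Var}(\xi)-2\epsilon .$$

*Proof.* First let $Y$ be uniform, and expand $f(y)=\mathbb E[\xi\mid Y=y]$ in the characters of $\mathbb Z_Q^d$. Conditioning on $Y_S$ retains exactly the characters supported in $S$. Each nonconstant character is retained with probability at most $p$. By Parseval's identity,
$$\mathbb E_S\mathrm{Var}\big(\mathbb E[\xi\mid Y_S]\big)\le p\,\mathrm{Var}(f(Y))\le p\,\mathrm{Var}(\xi).$$
The law of total variance gives the claim with $\epsilon=0$.

In general, replace the law of $Y$ by the uniform law. Keep the conditional law of $\xi$ given $Y$, defining it arbitrarily outside the support. For fixed $S$, the quantity $\mathbb E\,\mathrm{Var}(\xi\mid Y_S)$ is the minimum of $\mathbb E(\xi-g(Y_S))^2$ over $[0,1]$-valued $g$. It therefore changes by at most $\epsilon$. Taking $S=\emptyset$ shows the same for $\mathrm{Var}(\xi)$. ∎

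*Proof of Converse.* Lemma 1 covers $\tau<p$, so consider a code with throughput $p$.

Let $Y_b$ be the vector sent in slots $bd+1,\dots,(b+1)d$. Let $\epsilon_b$ be the expected total variation distance between its law given $Z^{bd}$ and the uniform law. The whole block is received with probability $p^d$, so
$$H(Z^{(b+1)d}\mid\mathbf e)-H(Z^{bd}\mid\mathbf e)\le pd-p^d\big(d-H(Y_b\mid Z^{bd})\big).$$
By (1), the averages over $b$ of $d-H(Y_b\mid Z^{bd})$ tend to zero. By the inequalities of Pinsker and Jensen, so do the averages of $\epsilon_b$.

At time $bd$, let $k=I_{bd}+1$. At least two values of $s_k$ have positive probability given $Z^{bd}$. Let $c$ be a least likely such value, and let $\pi_b\in(0,1/2]$ be its conditional probability. Fix $m\ge1$, and put
$$\sigma_b=\Pr(I_{(b+m)d}=I_{bd}),\qquad \bar\epsilon_b=\epsilon_b+\dots+\epsilon_{b+m-1}.$$
We bound $\sigma_b$ in two ways.

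First, let $\xi$ be the indicator of $s_k=c$, and let $V_i=\mathrm{Var}(\xi\mid Z^{(b+i)d})$. Lemma 3, applied conditionally on $Z^{(b+i)d}$, gives
$$\mathbb E[V_{i+1}]\ge(1-p)\,\mathbb E[V_i]-2\epsilon_{b+i}.$$
We have $V_0\ge\pi_b/2$ and $V_m\le1$. Also, $V_m>0$ implies that $s_k$ is still undecoded. Hence
$$\sigma_b\ge\tfrac12(1-p)^m\,\mathbb E[\pi_b]-2\bar\epsilon_b. \tag{4}$$

Second, as a function of $Z^{bd}$, choose a consistent sequence $s'$ with $s'_k=c$. What $s'$ would send in block $b+i$ is determined by $Z^{(b+i)d}$. A uniform vector agrees with any fixed vector in all unerased slots with probability $\gamma^d$. By induction on the blocks, $s'$ is still consistent after $m$ blocks with probability at least $\gamma^{md}-\bar\epsilon_b$. If it is, and $s_k\ne c$, then $s_k$ is undecoded. Hence
$$\sigma_b\ge\gamma^{md}-\mathbb E[\pi_b]-\bar\epsilon_b. \tag{5}$$

Let $\bar\pi$ be the upper limit of the averages of $\mathbb E[\pi_b]$. It does not depend on $m$. A fraction $1/d$ of all windows start at block boundaries, so (4) and (5) give
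$$P_{md}\ge\frac1d\max\Big\{\tfrac12\bar\pi(1-p)^m,\ \gamma^{md}-\bar\pi\Big\}\quad\text{for all }m.$$
If $\bar\pi>0$, then $\lambda\le-\frac1d\log(1-p)$. If $\bar\pi=0$, then $\lambda\le-\log\gamma$. ∎

**Remark 1 (Linear Codes).** Suppose that $Q$ is a prime power and the code is linear over $\mathbb F_Q$, with coefficients that may depend on the feedback. An undecoded packet is then conditionally uniform, so $\bar\pi=1/Q$. Every such code with throughput $p$ thus has $\lambda\le-\frac1d\log(1-p)$, and has $\lambda=0$ if it uses no feedback.

Linearity is therefore a strict loss whenever $\gamma^d<1-p$. This holds for all $d\ge2$ once $Q>1+1/\sqrt{1-p}$. For such alphabets, feedback with any period $d\ge2$ gives the same optimal exponent at capacity as no feedback. A retraction code then also beats every time-sharing of time-invariant schemes, contrary to Conjecture 2 of [1].

## VI. Concluding Remarks

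We found the trade-off between throughput and the long-run in-order decoding exponent over all codes, for uniform sources and decoding with certainty. Its strong dependence on the feedback period in [1] comes from the class of codes considered there. Over all codes with large packets, the dependence nearly disappears.

The converses also show what such a gain requires. To exceed $-\frac1d\log(1-p)$ at capacity, a code must have $\bar\pi=0$, so the next packet must typically have a value that is possible but extremely unlikely. To exceed $D(r\|p)$, a real-time code without feedback must have unbounded mean backlog. The exponent alone therefore does not control latency, and for delay-sensitive applications it should be paired with a backlog constraint. Under that constraint, no real-time code without feedback exceeds the exponent of the full-rank codes of [1].
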